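# Scaling Limits for the Erratic Phase of the Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension $d$, the Metropolis-adjusted Langevin algorithm with proposal variance of order $d^{-\gamma}$, $1/3\le\gamma<1/2$, can have an extremely long and erratic-looking transient phase. We ask how random the length of this phase is. We treat well-conditioned log-concave targets whose log-density is a sum of smooth ridge functions, with no independence assumed, and starting values satisfying a fourth-moment condition. One function of time, computed along the Langevin diffusion, determines the total variation mixing time up to constant factors and an additive $O(d^2)$. When the maximum of this function is positive, uniformly in $d$, the chain is trapped, and we classify its limit profiles. If $\gamma>1/3$, or if the maximum exceeds the initial value by a fixed amount, the wait is asymptotically deterministic. Randomness can survive only at $\gamma=1/3$, the exponent which is optimal in stationarity. Every non-degenerate limit is then, up to a shift, the explosion time of a pure birth process with geometrically growing rates.

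## 1. Introduction.

The Metropolis-adjusted Langevin algorithm (Roberts and Tweedie, 1996) is a standard Markov chain Monte Carlo method for smooth densities on $\mathbf R^d$. It is usually tuned by the rule of Roberts and Rosenthal (1998): take a proposal variance of order $d^{-1/3}$, and aim for an acceptance rate of 0.574. That rule concerns a chain which is already stationary.

Christensen, Roberts and Rosenthal (2005), hereafter CRR, started the algorithm at the mode of a standard normal target. With variance of order $d^{-1/2}$ they proved that it approaches stationarity along a deterministic curve. With variance of order $d^{-1/3}$ their simulations showed a long wait followed by a few irregular jumps. They explained the wait by an exponentially small acceptance probability, but gave no limit for this second picture.

Does the erratic phase have a scaling limit of its own? In particular, is its length really unpredictable?

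Later work has concentrated on detecting or avoiding the problem. For product targets, Jourdain, Lelièvre and Miasojedow (2014) argued formally that the appropriate scaling depends on the sign of a certain moment of the current distribution. The function $\psi_d$ below is an extension of that moment. Kuntz, Ottobre and Stuart (2018) proved a non-stationary diffusion limit at the $d^{-1/2}$ scaling for perturbations of Gaussian measures. Chewi *et al.* (2021), Lee, Shen and Tian (2021) and Wu, Schmidler and Chen (2022) obtained worst-case lower bounds from specially chosen targets with regions of small acceptance probability. Qin (2026) considers the wait for the first move from such a region, and shows that randomising the variance improves the worst-case spectral gap. For the independence sampler, Brown (2026) obtains convergence profiles on a logarithmic time scale. We know of no published result giving the order of the mixing time of a trapped Langevin algorithm, or its limit profile, in the range considered here.

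We obtain both, for variances $\ell^2d^{-\gamma}$ with $1/3\le\gamma<1/2$, under the convexity, smoothness and moment conditions (A1) and (A2) of Section 2. The accepted moves follow the Langevin diffusion however rarely they occur, and the time spent is governed by the stickiest point on its route (Theorem 6). For a trapped chain, the total wait can remain random only if that point is the starting value and $\gamma=1/3$. Its limit law then belongs to one explicit family (Theorem 7). So the exponent $1/3$ is critical in the transient phase too, where it marks the loss of predictability.

The stickiest point need not be the start. Section 6 gives a small perturbation of the standard normal target for which the first move from the mode is accepted with probability tending to one, and yet the chain is later trapped for an exponentially long, asymptotically deterministic time. It also gives trapped starting values far out in the tails of a Gaussian target.

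## 2. Definitions.

The target $\pi\propto e^{-V}$ on $\mathbf R^d$ and the starting value $X_0=x_0$ both depend on $d$. The proposal variance is

$$h=\ell^2d^{-\gamma},\qquad \ell>0,\quad 1/3\le\gamma<1/2. \tag{1}$$

From $x$, the algorithm proposes $y_x(Z)=x-\frac h2\nabla V(x)+\sqrt h\,Z$, with $Z$ standard normal. It accepts with probability $\min\{1,e^{R_x(Z)}\}$, where, for $y=y_x(z)$,

$$R_x(z)=V(x)-V(y)+\tfrac12(y-x)^T\big(\nabla V(x)+\nabla V(y)\big)-\tfrac h8\big(\|\nabla V(y)\|^2-\|\nabla V(x)\|^2\big). \tag{2}$$

Write $Q$ for the proposal kernel, $P$ for the kernel of the chain $(X_n)$, and $\alpha(x)=\mathbf E\min\{1,e^{R_x(Z)}\}$.

Let $\tau_k$ be the time of the $k$th acceptance, with $\tau_0=0$. The *jump chain* is $\hat X_k=X_{\tau_k}$, and its kernel is denoted $J$. Given the jump chain, the waits $\tau_{k+1}-\tau_k$ are independent and geometric with means $1/\alpha(\hat X_k)$ (see e.g. Douc and Robert, 2011).

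Put $D(n)=\|P^{\lfloor n\rfloor}(x_0,\cdot)-\pi\|_{TV}$ and $T(\epsilon)=\min\{n:D(n)\le\epsilon\}$. There is a *cutoff* if, for some times $t_d$, we have $D(st_d)\to1$ for $0<s<1$ and $D(st_d)\to0$ for $s>1$. All limits are as $d\to\infty$.

Let $\xi$ solve $d\xi_t=-\frac12\nabla V(\xi_t)\,dt+dW_t$ with $\xi_0=x_0$. Its generator is $L=\frac12(\Delta-\nabla V^T\nabla)$. Our general results assume the following, for some $K\ge1$ independent of $d$.

**(A1)** $V(x)=\sum_{j=1}^m g_j(b_j^Tx)$ with $m\le Kd$. The matrix $B$ with rows $b_j^T$ has operator norm at most $K$. Each $g_j$ is $C^7$, with $|g_j^{(s)}|\le K$ for $2\le s\le7$. Also $\nabla^2V\succeq I/K$.

**(A2)** With $\rho(x)=\|B\nabla V(x)\|_4$, we have $\mathbf E\rho(\xi_t)\le Kd^{1/4}$ for all $t\ge0$.

Condition (A2) prevents the gradient from concentrating on a few terms. It is verified for product targets and for latent Gaussian models in Section 6.

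Let $U=\frac12\|\nabla V\|^2-\Delta V$, which is a multiple of the potential in Girsanov's formula for $\xi$. Define

$$\psi_d(t)=d^{-1}\,\partial_t\,\mathbf E\,U(\xi_t)=d^{-1}\,\mathbf E\,LU(\xi_t),\qquad \psi_d^*=\sup_{t\ge0}\psi_d(t), \tag{3}$$

$$\lambda(x)=\tfrac14h^2LU(x),\qquad \lambda_k=\tfrac14h^2d\,\psi_d(kh),\qquad \Theta=\sum_{k=0}^{d-1}\exp(\lambda_k^+). \tag{4}$$

We call the starting value *trapped* if $\liminf_d\psi_d^*>0$.

The letters $c,C$ denote positive constants independent of $d$, and $a\asymp b$ means $cb\le a\le Cb$. Inequalities are asserted for large $d$.

## 3. A Gaussian Example.

We first look informally at the example of CRR, where $V(x)=\|x\|^2/2$, $x_0=0$ and $\gamma=1/3$. Here $R_x=-h(\|y\|^2-\|x\|^2)/8$, and Gaussian integration gives

$$\alpha(0)=(1+h^2/4)^{-d/2},\qquad \mathbf Ee^{R_x(Z)}=\alpha(0)\exp\Big(\frac{h^2\|x\|^2}{8+2h^2}\Big).$$

Near the mode, the second quantity is essentially $\alpha(x)$. Each of the first few accepted moves adds about $hd$ to $\|x\|^2$. It therefore shortens the next expected wait by the factor $q=e^{-h^3d/8}=e^{-\ell^6/8}$. In units of $1/\alpha(0)$, the whole transient phase should last for

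$$S_q=\sum_{k\ge0}q^kE_k, \tag{5}$$

where the $E_k$ are independent standard exponential variables. This is the explosion time of the pure birth process which leaves state $k$ at rate $q^{-k}$. Its law is that of an exponential functional of a Poisson process, studied by Bertoin, Biane and Yor (2004).

Theorem 7(b) confirms this, since here $\psi_d(t)=e^{-t}/2$. For $d=1000$ and $\ell=1.65$, the time unit is about 9700 iterations and $q\approx0.080$. In the limit, the first wait makes up 92% of the mean total.

The calculation also indicates why $\gamma=1/3$ is special. If $\gamma>1/3$ then $h^3d\to0$, so many successive waits have nearly equal means, and their sum obeys a law of large numbers.

## 4. The order of the mixing time.

For a general target there is no one-dimensional Markov summary such as $\|X_n\|^2$. Five lemmas take its place. All proofs are in the appendix.

The first lemma concerns only the diffusion.

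**Lemma 1.** *For all $t\ge0$, $|\psi_d(t)|\le Ce^{-t/(2K)}+Ce^{-c\sqrt d}$ and $|\psi_d'(t)|\le C$. Every sequence of dimensions has a subsequence along which $\psi_d\to\psi$ and $\psi_d'\to\psi'$ uniformly on compact subsets of $[0,\infty)$, for some $C^1$ function $\psi$.*

Next we describe a single move from the set $G=\{x:\rho(x)\le(K+2)d^{1/4}\}$. Let $w_x=\min\{1,e^{R_x}\}/\alpha(x)$ be the density of $Z$ given acceptance, relative to the standard normal law. Put $\beta(x)=\log\alpha(x)+\lambda(x)^+$.

**Lemma 2.** *The following hold uniformly over $x,x'\in G$, with $L^2$ norms taken under the standard normal law.*

*(i) The quantities $\|R_x+\lambda(x)\|_{L^2}$, $|\beta(x)|$ and $\|w_x\|_{L^2}$ are at most $C$.*

*(ii) $|\log\alpha(x)-\log\alpha(x')|+\|w_x-w_{x'}\|_{L^2}\le C\sqrt h\,\|x-x'\|+o(1)$.*

*(iii) $\beta(x)-\beta(x')=o(1)$ if $\|x-x'\|\le d^{2/5}$ and $\lambda(x),\lambda(x')\ge\log d$.*

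So conditioning on acceptance distorts the proposal only mildly, even when acceptance is exponentially unlikely. This keeps the jump chain close to the diffusion.

**Lemma 3.** *For a suitable $C$, the event*

$$\mathcal E=\big\{\rho(\hat X_k)\le(K+1)d^{1/4}\text{ and }|\lambda(\hat X_k)-\lambda_k|\le C\text{ for all }k\le d^3\big\}$$

*has probability tending to one. For fixed $k$, $\lambda(\hat X_k)-\lambda_k\to0$ and $\|\hat X_k-x_0\|^2/(hd)\to k$ in probability.*

On $\mathcal E$, Lemma 2(i) gives $1/\alpha(\hat X_k)\asymp\exp(\lambda_k^+)$. For a limit theorem we also need the bounded factor hidden here to be asymptotically non-random.

**Lemma 4.** *For each fixed $t_1$ there are non-random numbers $\mu_k=\mu_k(d)$ such that, for every $\epsilon>0$,*

$$\max_{k\le t_1/h}\mathbf P\big(|\mu_k\alpha(\hat X_k)-1|>\epsilon\big)\to0 .$$

The last lemma converts waiting times into total variation distance.

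**Lemma 5.** *Uniformly over integers $n\ge0$,*

$$\mathbf P(\tau_d>n+d^2)-o(1)\;\le\;D(n)\;\le\;\mathbf P(\tau_d>n-d^2)+o(1).$$

These estimates give our first main result.

**Theorem 6.** *Assume (1), (A1) and (A2), and fix $0<\epsilon<1$. Then*

$$T(\epsilon)+d^2\;\asymp\;\Theta+d^2 .$$

*If the starting value is trapped, then $T(\epsilon)\asymp\Theta$ and $\log T(\epsilon)\sim\frac14\ell^4d^{1-2\gamma}\psi_d^*$.*

In words, the algorithm is slowed down exactly where the mean of $U$ increases along the diffusion, and the steepest increase fixes the exponent.

## 5. Scaling limits for trapped chains.

We can now answer the question of the introduction.

**Theorem 7.** *Assume (1), (A1) and (A2), and let the starting value be trapped.*

*(a) There is a cutoff if $\gamma>1/3$. There is also a cutoff if $\gamma=1/3$ and $\liminf_d(\psi_d^*-\psi_d(0))>0$.*

*(b) Let $\gamma=1/3$. Suppose that $\exp(\ell^6\psi_d'(0)/4)\to q\in(0,1)$, and that $\limsup_d\sup_{t\ge t_0}(\psi_d(t)-\psi_d(0))<0$ for every $t_0>0$. Then*

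$$D\big(s/\alpha(x_0)\big)\to\mathbf P(S_q>s),\qquad s>0 .$$

*Moreover, for each fixed $k$,*

$$\Big(\alpha(x_0)\tau_j,\ \frac{\|\hat X_j-x_0\|^2}{hd}\Big)_{j\le k}\ \Rightarrow\ \Big(\sum_{i<j}q^iE_i,\ j\Big)_{j\le k}. \tag{6}$$

*(c) Let $\gamma=1/3$. Every sequence of dimensions has a subsequence along which either there is a cutoff, or*

$$D\big(s/\alpha(x_0)\big)\to\mathbf P(b+S_q>s),\qquad s>0,$$

*for some constants $q\in(0,1)$ and $b\ge0$.*

Statement (6) is the scaling limit of the erratic trace plot. The jump times and heights of $\|X_n-x_0\|^2$, suitably rescaled, converge to those of the birth process of Section 3. On this time scale, the chain becomes stationary when the birth process explodes. The parameter $q$ is computable at the starting value, because $\psi_d'(0)=L^2U(x_0)/d$.

The shift $b$ in (c) allows for a tie between a trap at the start and one further along the route.

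## 6. Further examples.

The assumptions can be checked with the following result.

**Proposition 8.** *Conditions (A1) and (A2) hold, with a larger $K$, in each of these cases.*

*(i) (A1) holds with $B$ an orthogonal matrix, and $\|B\nabla V(x_0)\|_\infty\le K$.*

*(ii) $V(x)=\frac12\|x\|^2+\sum_{j=1}^df_j((Mx)_j)$, where the absolute row and column sums of $M$ are at most $K$, and the $f_j$ are convex and $C^7$ with $|f_j^{(s)}|\le K$ for $1\le s\le7$. Either $x_0$ is the mode, or $\|x_0\|_\infty\le K$.*

*Under (A1) and (A2), the starting value is trapped whenever*

$$\Delta V(x_0)-\tfrac12\|\nabla V(x_0)\|^2-\tfrac12\pi(\Delta V)\ \ge\ cd. \tag{7}$$

*Gaussian targets started at the mode.* Let $\gamma=1/3$. Suppose the precision matrix $A$ has spectrum in $[1/K,K]$, and that $\ell^6\operatorname{tr}A^3/(16d)\to\sigma^2$. Then $\psi_d(t)=\operatorname{tr}(A^2e^{-tA})/(2d)$, and Theorem 7(b) applies with $q=e^{-2\sigma^2}$.

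In stationarity, (2) is a sum of independent terms in the eigenbasis of $A$, and the central limit theorem gives the limit law $N(-\sigma^2/2,\sigma^2)$. The limiting acceptance rate is thus $2\Phi(-\sigma/2)$, with $\Phi$ the standard normal distribution function. Hence $q$ depends only on the stationary acceptance rate. Tuning to 0.574 gives $q\approx0.08$ for all these targets.

*A trap which is invisible from the mode.* Let $V(x)=\sum_ig(x_i)$ with $g(u)=u^2/2+(\cos2u)/16$, and let $x_0=0$. (Cosine perturbations with growing frequency appear in the lower bounds cited in Section 1. Here the frequency is fixed.) Then

$$\psi_d(0)=\tfrac12\big(g''(0)^2-g''''(0)\big)=-7/32,$$

so $\alpha(0)\to1$ by Lemma 2(i). However, $3/4\le g''\le5/4$, so (7) holds with $c=1/8$. Therefore $\log T(\epsilon)\asymp d^{1-2\gamma}$, and there is a cutoff even when $\gamma=1/3$.

*A trap reached from the tails.* Let $d$ be even and $\gamma=1/3$. Take independent centred normal coordinates, half with variance $1$ and half with variance $1/2$. Start the first half at $0$ and the second at $\sqrt{v/2}$, where $v>5/4$ is fixed but arbitrarily large. Then $\psi_d(t)=\frac14e^{-t}-(v-1)e^{-2t}$. This is negative at zero and has a non-degenerate interior maximum $1/(64(v-1))$. There is a cutoff, and Laplace's method applied to $\Theta$ gives

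$$T(\epsilon)\asymp d^{1/6}\exp\Big(\frac{\ell^4d^{1/3}}{256(v-1)}\Big).$$

*A spatial model for binary data.* In Proposition 8(ii), let $Mx$ be a latent Gaussian field whose prior variances are at most a constant $v<4$. Let $f_j$ be the negative logistic log-likelihood of one binary observation at site $j$. Then $d\le\Delta V\le(1+v/4)d$, so (7) holds at the posterior mode. The mode is therefore trapped whatever the data, and Theorems 6 and 7 apply.

## 7. Discussion.

For the standard normal target, CRR found that the difficulty is confined to starting values too near the mode. Section 6 shows that this does not extend even to other Gaussian targets. Neither a distant starting value nor a high initial acceptance rate rules out a trap. Under our assumptions, the relevant check is whether $\mathbf EU(\xi_t)$ ever rises at a rate of order $d$, which is a property of the diffusion alone.

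Our results have several limitations. They are asymptotic, and the exponent of a hidden trap can be small, as in the third example. We locate the cutoff time only up to a constant factor, and we have not optimised the term $d^2$ in Theorem 6. We do not treat $\gamma<1/3$. Finally, (A1) excludes the Poisson likelihood in the point-process example of CRR, whose derivatives are unbounded.

## 8. Appendix: Proofs.

**Preliminaries.** By (1), $h^3d\le\ell^6$, $1/h=o(\sqrt d)$ and $hd^{1/4}\to0$. We use three standard facts. For the first two see Bakry, Gentil and Ledoux (2014). The third follows from the isoperimetric inequality of Bakry and Ledoux (1996).

* (F1) $\operatorname{Var}f(Z)\le\mathbf E\|\nabla f(Z)\|^2$. If $f$ is $\sigma$-Lipschitz, then $\mathbf Ee^{s(f(Z)-\mathbf Ef(Z))}\le e^{s^2\sigma^2/2}$.
* (F2) The exponential bound in (F1) holds for $\pi$ and for the law of each $\xi_t$, with $K\sigma^2$ in place of $\sigma^2$. Two solutions of the diffusion equation driven by the same $W$ contract by at least the factor $e^{-t/(2K)}$.
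* (F3) Sets $A_1,A_2$ at distance at least $r$ satisfy $\pi((A_1\cup A_2)^c)\ge cr\min\{\pi(A_1),\pi(A_2)\}$.

Write $u=Bx$, $p=p(x)=B\nabla V(x)$, $\Gamma=BB^T$ and $H=\nabla^2V(x)$. Let $g^{(s)}$ be the vector with entries $g_j^{(s)}(u_j)$, and put

$$\chi_j^{(s)}=L\big[g_j^{(s)}(u_j)\big]=\tfrac12\big(\Gamma_{jj}g_j^{(s+2)}-p_jg_j^{(s+1)}\big).$$

The entrywise power $\Gamma^{\circ r}$ is a principal submatrix of $\Gamma^{\otimes r}$, so its operator norm is at most $K^{2r}$.

By (A1), $\|v\|\le K\|Bv\|$ for all $v$, and the maps $p$ and $\rho$ are $C$-Lipschitz. The map $x\mapsto x-\frac h2\nabla V(x)$ is $\theta$-Lipschitz, where $\theta=1-h/(2K)$. On $G$ we have $\|p\|+\|\nabla V\|\le C\sqrt d$ and $h\|p\|_\infty\le1$. In particular, $G$ lies within $C\sqrt d$ of the mode.

Differentiation gives $\|H\|_F^2=(g'')^T\Gamma^{\circ2}g''$ and

$$2LU=\|H\|_F^2+\sum_j\phi_j,\qquad \phi_j=2\Gamma_{jj}g_j'''p_j-\Gamma_{jj}^2g_j''''-g_j''p_j^2 . \tag{8}$$

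By a *correction term* we mean a linear combination, with absolute constants as coefficients, of the eight functions

$$\sum_j\Gamma_{jj}^{3-a}g_j^{(6-a)}p_j^a\ \ (0\le a\le3),\quad (\chi^{(1)})^T\Gamma\chi^{(1)},\quad (g'')^T\Gamma^{\circ2}\chi^{(2)},\quad (g''')^T\Gamma^{\circ3}g''',\quad \operatorname{tr}H^3 .$$

Let $x,x'\in G$ and $r=\|x-x'\|\le C\sqrt d$. Between these points, $p$ and $g^{(s)}$ ($2\le s\le6$) change by at most $Cr$ in Euclidean norm, and $H$ changes by at most $Cr$ in Frobenius norm. Having bounded entries, $g^{(s)}$ also changes by at most $Cr^{1/2}$ in $\|\cdot\|_4$. Hölder's inequality and $\|p\|_4\le Cd^{1/4}$ now give, on $G$ and for every correction term $\kappa$,

$$|\lambda|\le Ch^2d\le C/h,\qquad |\lambda(x)-\lambda(x')|\le Ch^2\sqrt d\,r\le C\sqrt h\,r, \tag{9}$$

$$|\kappa|\le Cd,\qquad |\kappa(x)-\kappa(x')|\le Cd^{3/4}r^{1/2}. \tag{10}$$

Let $\bar\lambda$ be an extension of $\lambda|_G$ to $\mathbf R^d$ which satisfies (9) everywhere.

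**Proof of Lemma 1.** By (A2) and (F2), $\mathbf P(\xi_t\notin G)\le e^{-c\sqrt d}$, and each moment of $d^{-1/4}\rho(\xi_t)$ is bounded uniformly in $t$. Letting $t\to\infty$ gives the same under $\pi$. The function $LU$ and the correction terms are bounded everywhere by fixed polynomials in $d$ and $\rho$. So $G^c$ contributes $O(e^{-c\sqrt d})$ to their expectations. Since $\pi(LU)=0$,

$$\mathbf E\bar\lambda(\xi_t)=\tfrac14h^2d\,\psi_d(t)+O(e^{-c\sqrt d}),\qquad \pi(\bar\lambda)=O(e^{-c\sqrt d}). \tag{11}$$

Couple $\xi$ with a stationary solution. Their mean distance at time $t$ is at most $C\sqrt d\,e^{-t/(2K)}$, so (9) and (11) give the bound on $\psi_d$.

Next, $\psi_d'(t)=d^{-1}\mathbf EL^2U(\xi_t)$. Regard $\phi_j$ as a function of $(u_j,p_j)$. Using $\nabla u_j=b_j$, $\nabla p_j=Hb_j$, $Lu=-p/2$ and $Lp=\Gamma\chi^{(1)}$ in (8), we obtain

$$2L^2U=6(g'')^T\Gamma^{\circ2}\chi^{(2)}+(g''')^T\Gamma^{\circ3}g'''+4(\chi^{(1)})^T\Gamma\chi^{(1)}-\operatorname{tr}H^3+\tfrac12\sum_j\big(\Gamma_{jj}\partial_u^2\phi_j-p_j\partial_u\phi_j\big).$$

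This is a correction term. For $|t-s|\le1$ we have $\mathbf E\|\xi_t-\xi_s\|\le C\sqrt{d|t-s|}$. Hence (10) gives $|\psi_d'|\le C$ and $|\psi_d'(t)-\psi_d'(s)|\le C|t-s|^{1/4}+o(1)$. The Arzelà–Ascoli argument completes the proof. ∎

**Proof of Lemma 2.** Fix $x\in G$. Put $\zeta=Bz$, $\delta=B(y-x)=\sqrt h\,\zeta-hp/2$ and $\eta_j=g_j'(u_j+\delta_j)-g_j'(u_j)$. Then (2) becomes

$$R_x=\sum_j\Big(\omega_j(\delta_j)-\tfrac h4p_j\eta_j\Big)-\tfrac h8\,\eta^T\Gamma\eta, \tag{12}$$

where $\omega_j(0)=\omega_j'(0)=0$ and $\omega_j''(v)=\frac v2g_j'''(u_j+v)$. In particular, $\omega_j(v)=\frac1{12}g_j'''v^3+\frac1{24}g_j''''v^4+\cdots$.

*Step 1: the mean.* Expand the $j$th summand of (12) as far as $g_j^{(6)}$, with remainder $O(|\delta_j|^7+h|p_j||\delta_j|^6)$, and take expectations. Each resulting term is an absolute constant times

$$g_j^{(a+2b)}(hp_j)^a(h\Gamma_{jj})^b,\qquad a+b\ge2 .$$

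The terms with $a+b=2$ add up to $-h^2\phi_j/8$. Those with $a+b=3$, summed over $j$, give $h^3$ times a correction term. Since $h|p_j|\le1$ and $\sum_jp_j^4\le Cd$, the other terms and the remainders total $O(h^{7/2}d)$.

For the last term of (12), expand $\eta_j$ in Hermite polynomials of the Gaussian variable $\zeta_j$. Components of different degrees are orthogonal. Those of degree at least three have total mean square $O(h^3)$ for each $j$, because $\partial^3\eta_j/\partial\zeta_j^3=O(h^{3/2})$. Thus

$$\mathbf E\,\eta^T\Gamma\eta=\sum_{r=0}^2\frac{h^r}{r!}(a^{(r)})^T\Gamma^{\circ(r+1)}a^{(r)}+O(h^3d),$$

where $a^{(0)}=\mathbf E\eta$ and $a_j^{(r)}=\mathbf Eg_j^{(r+1)}(u_j+\delta_j)$ for $r=1,2$. By Taylor's theorem these three vectors equal $h\chi^{(1)}$, $g''+h\chi^{(2)}$ and $g'''+h\chi^{(3)}$, up to entrywise errors $O(h^{3/2}+h^2p_j^2)$. The errors have Euclidean norm $O(h^{3/2}\sqrt d)$. So $\mathbf E\eta^T\Gamma\eta$ is $h\|H\|_F^2$, plus $h^2$ times a correction term, plus $O(h^{5/2}d)$. By (8), for some correction term $\kappa$,

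$$\mathbf ER_x(Z)=-\lambda(x)+h^3\kappa(x)+O(\sqrt h). \tag{13}$$

*Step 2: the fluctuations.* Differentiating in $z$,

$$\nabla R_x(z)=\sqrt h\,B^T\Big(\omega_j'(\delta_j)-\tfrac h4g_j''(u_j+\delta_j)\,p_j(y)\Big)_{j\le m}. \tag{14}$$

Compare $R_x$ with the mean-zero function

$$N_x(z)=h^{3/2}\sum_j\big(\tfrac1{12}g_j'''\zeta_j^3-\tfrac14g_j''p_j\zeta_j\big).$$

The gradient of $R_x-N_x$ is $\sqrt hB^T$ applied to a vector with entries

$$O\big(|\delta_j|^3+h^{3/2}|p_j\zeta_j|+h^2p_j^2+h|\delta_jp_j|+h|p_j(y)-p_j|\big).$$

That vector has mean squared norm $O(h^3d)$. By (F1) and (13),

$$\|R_x+\lambda(x)-h^3\kappa(x)-N_x\|_{L^2}\le C\sqrt h .$$

By (F1) and the estimates preceding (9), $\|N_x\|_{L^2}\le C$ and $\|N_x-N_{x'}\|_{L^2}\le Ch^{3/2}d^{1/4}\|x-x'\|^{1/2}$. Together with (10), this proves the first bound in (i), and shows that

$$\|R_x+\lambda(x)-R_{x'}-\lambda(x')\|_{L^2}=o(1)\quad\text{if }\|x-x'\|\le d^{2/5}. \tag{15}$$

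*Step 3: truncation.* The set $\Omega=\{z:\|Bz\|_4\le3K^2d^{1/4}\}$ is convex, and $\mathbf P(Z\notin\Omega)\le e^{-c\sqrt d}$ by (F1). On $\Omega$, (14) gives

$$\|\nabla R_x\|\le C\sqrt h\,\big(\|\delta\|_4^2+h\|p(y)\|\big)\le Ch^{3/2}\sqrt d\le C .$$

Let $\Pi$ be the Euclidean projection onto $\Omega$. Then $r_x(z)=R_x(\Pi z)+\lambda(x)$ is $C$-Lipschitz. Since $|R_x(z)|\le C(d+\|z\|^2)$, it differs from $R_x+\lambda(x)$ by $o(1)$ in $L^2$. By (F1), each exponential moment of $|r_x|$ is therefore bounded. For pairs as in (15), $r_x-r_{x'}$ tends to zero in $L^2$, and hence in $L^4$ by interpolation.

*Step 4: conclusion.* Put $v_x=e^{\lambda(x)^+}\min\{1,e^{R_x}\}$, so that $\beta(x)=\log\mathbf Ev_x$ and $w_x=v_x/\mathbf Ev_x$. Off $\Omega$ we have $v_x\le e^{C/h}$. This contributes $o(1)$ in $L^2$, because $1/h=o(\sqrt d)$. On $\Omega$,

$$\log v_x=\min\{\lambda(x)^+,\ \lambda(x)^-+r_x\}\in\big[-|r_x|,\,|r_x|\big],$$

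where $\lambda^-=\lambda^+-\lambda$. Hence $\mathbf Ev_x\ge c$ and $\|v_x\|_{L^2}\le C$, which proves (i).

On $\Omega$ we also have

$$|v_x-v_{x'}|\le\big(|\lambda(x)-\lambda(x')|+|r_x-r_{x'}|\big)e^{|r_x|+|r_{x'}|}.$$

With (9), this gives (ii) when $\|x-x'\|\le d^{2/5}$. For more distant pairs, (ii) follows from (i) and (9), since $\sqrt h\,d^{2/5}\to\infty$.

Finally, if $\lambda(x)\ge\log d$, then $\mathbf E|v_x-e^{r_x}|\le e^{-\lambda(x)}\mathbf Ee^{2r_x}+o(1)=o(1)$. Part (iii) now follows from Step 3. ∎

**Proof of Lemma 3.** Let $Y_k$ be the chain with kernel $Q$, started at $x_0$ and driven by the increments of $W$. Put $s_k^2=\mathbf E\|Y_k-\xi_{kh}\|^2$. We use the usual mean-square argument (see Li, Zha and Tao, 2022).

Itô's formula gives $d\nabla V(\xi_t)=B^T\chi^{(1)}dt+H\,dW_t$. So the local error $\frac12\int_{kh}^{(k+1)h}(\nabla V(\xi_t)-\nabla V(\xi_{kh}))\,dt$ is a martingale difference of mean square $O(h^3d)$, plus a term of root mean square $O(h^2\sqrt d)$. Therefore

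$$s_{k+1}\le(\theta^2s_k^2+Ch^3d)^{1/2}+Ch^2\sqrt d .$$

By induction, $s_k\le C\min\{k,h\sqrt d\}\le C\min\{k,h^{-1/2}\}$.

For this proof only, set $w_x=1$ for $x\notin G$. This alters the jump chain only after it leaves $G$, so it does not affect $\mathcal E$. Fix $k$ and a 1-Lipschitz function $F$, and put $F_j=Q^{k-j}F$. Then

$$F(\hat X_k)-\mathbf EF(Y_k)=\sum_{j<k}I_j,\qquad I_j=F_{j+1}(\hat X_{j+1})-F_j(\hat X_j).$$

Given the past and $\hat X_j=x$, the increment $I_j$ is a function $f$ of a vector with density $w_x$ relative to the normal law. This $f$ is $\sqrt h\,\theta^{k-j-1}$-Lipschitz, and $\mathbf Ef(Z)=0$. By Cauchy–Schwarz, Lemma 2(i) and (F1),

$$\mathbf E\big[w_xe^{\pm f/\sqrt h}\big]\le1+\|w_x\|_{L^2}\big\|e^{\pm f/\sqrt h}-1\big\|_{L^2}\le1+C\theta^{k-j-1},\qquad \mathbf E[w_x|f|]\le C\sqrt h .$$

Multiplying over $j$ gives $\mathbf E\exp(\pm h^{-1/2}\sum_jI_j)\le e^{C/h}$. Markov's inequality and the bound on $s_k$ now yield

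$$\mathbf P\big(|F(\hat X_k)-\mathbf EF(\xi_{kh})|>Ch^{-1/2}\big)\le2e^{-1/h},\qquad \mathbf E|F(\hat X_k)-\mathbf EF(\xi_{kh})|\le Ck .$$

Apply the first bound to $\rho/C$ and to $\bar\lambda/(C\sqrt h)$, and sum over $k\le d^3$. By (A2), (11) and $h^{-1/2}=o(d^{1/4})$, we get $\mathbf P(\mathcal E)\to1$. The second bound gives $\lambda(\hat X_k)-\lambda_k\to0$ in probability for fixed $k$.

For fixed $k$, on $\mathcal E$ we have $\hat X_k-x_0=\sqrt h(Z_1+\dots+Z_k)+O(h\sqrt d)$, where the $Z_i$ are the accepted innovations. Their joint density relative to independent normals has $L^2$ norm at most $C^k$. So the convergence $\|Z_1+\dots+Z_k\|^2/d\to k$ in probability carries over from the independent case. ∎

**Proof of Lemma 4.** Suppose that $|f(x)-f(x')|\le\Lambda\|x-x'\|+a$ on $G$. Then $x\mapsto\inf_{x'\in G}\{f(x')+\Lambda\|x-x'\|\}$ is $\Lambda$-Lipschitz on $\mathbf R^d$, and is within $a$ of $f$ on $G$. We use this approximation repeatedly.

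If $F$ is $\Lambda$-Lipschitz and $x,x'\in G$, then

$$JF(x)-JF(x')=\mathbf E\big[w_x\,(F\circ y_x-F\circ y_{x'})\big]+\operatorname{Cov}(w_x-w_{x'},\,F\circ y_{x'}).$$

The variance of $F\circ y_{x'}$ is at most $\Lambda^2h$. So Lemma 2(ii) gives

$$|JF(x)-JF(x')|\le(1+Ch)\Lambda\|x-x'\|+\Lambda\,o(\sqrt h). \tag{16}$$

Fix $k\le t_1/h$. By Lemma 2(ii), there is a $C\sqrt h$-Lipschitz function $F_k$ within $o(1)$ of $\log\alpha$ on $G$. Working backwards with (16), choose Lipschitz functions $F_{k-1},\dots,F_0$ with $|F_j-JF_{j+1}|=o(h)$ on $G$. Their Lipschitz constants remain $O(\sqrt h)$, since $(1+Ch)^k\le e^{Ct_1}$. On $\mathcal E$,

$$\log\alpha(\hat X_k)=F_0(x_0)+o(1)+\sum_{j<k}1_{\{\hat X_j\in G\}}\big(F_{j+1}(\hat X_{j+1})-JF_{j+1}(\hat X_j)\big).$$

The summands are martingale differences. With $f=F_{j+1}\circ y_x$, which is $Ch$-Lipschitz, their conditional variances are at most $\|w_x\|_{L^2}\|f-\mathbf Ef\|_{L^4}^2\le Ch^2$. So the sum has variance $O(h)$. All these bounds are uniform in $k$, and we take $\mu_k=e^{-F_0(x_0)}$. ∎

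**Proof of Lemma 5.** Let $G_1=\{\rho\le(K+1)d^{1/4},\ \lambda\le C_1\}$. By Lemma 1 we can choose $C_1$ so that, on $\mathcal E$, $\hat X_k\in G_1$ for $d-1\le k\le d^3$.

*Step 1: local mixing.* We show that, uniformly over initial laws $\nu\le e^{Cd\log d}\pi$,

$$\|\nu P^{d^2}-\pi\|_{TV}\le\mathbf P_\nu(X_n\notin G_1\text{ for some }n\le d^2)+o(1). \tag{17}$$

The argument localises the overlap and isoperimetry method (Lovász, 1999; Dwivedi *et al.*, 2019).

Let $x\in G_1$ and $\|x-x'\|\le\sqrt h$. Then $x'\in G$ and $\lambda(x')\le C_1+1$. By Lemma 2(i), each of $R_x$ and $R_{x'}$ exceeds $-C$ with probability at least $0.9$. The two proposal laws are within $0.4$ in total variation. Hence $\|P(x,\cdot)-P(x',\cdot)\|_{TV}\le1-c_1$, with $c_1=0.4e^{-C}$. The same bound then holds for $P^2$.

For $A\subseteq G_1$, put

$$A_1=\{x\in A:P^2(x,A^c)<c_1/2\},\qquad A_2=\{x\notin A:P^2(x,A)<c_1/2\},$$

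and let $A_3$ be the complement of their union. The sets $A_1$ and $A_2$ are at least $\sqrt h$ apart. Also $\min\{\pi(A_1),\pi(A_2)\}\ge\min\{\pi(A),\pi(A^c)\}-\pi(A_3)$. By reversibility and (F3),

$$\int_AP^2(x,A^c)\,\pi(dx)\ge\tfrac14c_1\pi(A_3)\ge c\sqrt h\,\min\{\pi(A),\pi(A^c)\}. \tag{18}$$

Let $a=1/\log d$. Suppose that $f\ge0$ vanishes off $G_1$, and that $\pi(f>0)\le1/(1+a)$. Let $(X,X')$ have law $\pi(dx)P^2(x,dx')$. As in Lawler and Sokal (1988), integrate (18) over the level sets of $f^2$ and apply Cauchy–Schwarz. With norms in $L^2(\pi)$, this gives

$$ca\sqrt h\,\|f\|^2\le\tfrac12\mathbf E|f(X)^2-f(X')^2|\le\sqrt2\,\|f\|\,\big(\|f\|^2-\|Pf\|^2\big)^{1/2}.$$

Thus $\|Pf\|^2\le(1-ca^2h)\|f\|^2$.

Let $\varphi_n$ be the density, relative to $\pi$, of the chain started from $\nu$ and killed on leaving $G_1$. Then $\varphi_{n+1}=1_{G_1}P\varphi_n$. The functions $f_n=(\varphi_n-1-a)^+$ satisfy the conditions above, and $f_{n+1}\le Pf_n$. Hence

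$$\|f_{d^2}\|\le\exp(Cd\log d-ca^2hd^2)\to0 .$$

The left side of (17) is at most the killing probability plus $a+\|f_{d^2}\|$. This proves (17).

*Step 2: the upper bound.* Condition on $\hat X_0,\dots,\hat X_{d-1}$ and $\tau_1,\dots,\tau_d$. From time $\tau_d$ onwards, the algorithm is a chain with kernel $P$ and initial law $\nu=J(x,\cdot)$, where $x=\hat X_{d-1}$.

If $x\in G_1$, then $\alpha(x)\ge c$. Also $\pi(x)\ge e^{-Cd}$, by strong convexity and $\|\nabla V(x)\|^2\le Cd$. Writing $Q(y,x)$ for the proposal density, we get

$$\frac{d\nu}{d\pi}(y)\le\frac{Q(y,x)}{\pi(x)\alpha(x)}\le e^{Cd\log d}.$$

So (17) applies, and the killing probabilities average to at most $\mathbf P(\mathcal E^c)$. Total variation distance is non-increasing in time. Averaging over the conditioning therefore gives $D(n)\le\mathbf P(\tau_d>n-d^2)+o(1)$.

*Step 3: the lower bound.* Let $k^*$ be the last $k<d$ with $\lambda_k\ge\frac12\log d$, or $-1$ if there is none. On $\mathcal E$, the conditional mean of $\tau_d-\tau_{k^*+1}$ given the jump chain is $O(d^{3/2})$. So it suffices to prove $D(n)\ge\mathbf P(\tau_{k^*+1}>n)-o(1)$, and we may assume $k^*\ge0$.

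Let $A=\{\bar\lambda\ge\frac14\log d\}$ and $N=\lceil d^{1/h}\rceil$. By (F2), (9) and (11), $\pi(A)\le\exp(-c(\log d)^2/h)$. A stationary chain therefore visits $A$ during $[n,n+N]$ with probability at most $(N+1)\pi(A)=o(1)$.

For our chain, $\hat X_{k^*}\in A$ on $\mathcal E$. Also $\tau_d\le N$ with probability tending to one, since $\Theta\le de^{C/h}=o(N)$. If in addition $\tau_{k^*+1}>n$, then the chain is in $A$ at time $\tau_{k^*+1}-1\in[n,n+N]$. By the Markov property, the probabilities of a visit for the two chains differ by at most $D(n)$. ∎

**Proof of Theorem 6.** Given the jump chain, $\tau_d$ has mean $\bar\tau=\sum_{k<d}1/\alpha(\hat X_k)$, and $\bar\tau\asymp\Theta$ on $\mathcal E$. For $s>0$,

$$\mathbf E[e^{-s\tau_d}\mid\hat X]=\prod_{k<d}\Big(1+\frac{e^s-1}{\alpha(\hat X_k)}\Big)^{-1}\le\frac1{1+s\bar\tau}.$$

Apply Markov's inequality to $\tau_d$, and to $e^{-s\tau_d}$ with $s=a/\Theta$. For every fixed $a\ge1$, this gives

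$$\mathbf P(\tau_d>a\Theta)+\mathbf P(\tau_d\le\Theta/a)\le C/a+o(1).$$

Lemma 5, with $a$ large, proves the first claim.

For a trapped start, Lemma 1 shows that $\lambda^*=\max_{k<d}\lambda_k$ equals $\frac14h^2d\,\psi_d^*+O(1)$. This grows like a positive power of $d$. Since $e^{\lambda^*}\le\Theta\le de^{\lambda^*}$, the other claims follow. ∎

**Proof of Theorem 7.** Since $d^2=o(\Theta)$, Lemma 5 reduces the statements about $D$ to limit laws for $\tau_d$.

*Step 1: a sum with non-random weights.* Take the $E_k$ independent of the jump chain. We may realise the waits as $\lceil E_k/a_k\rceil$, where $a_k=-\log(1-\alpha(\hat X_k))$. As $|1/a_k-1/\alpha(\hat X_k)|\le1$, the $k$th wait is within $1+E_k$ of $E_k/\alpha(\hat X_k)$.

By Lemma 1, fix $t_1$ so that $\lambda_k\le\lambda^*/2$ for $k>t_1/h$. These indices contribute $o(\Theta)$ to $\Theta$, and $o_{\mathbf P}(\Theta)$ to $\tau_d$. For $k\le t_1/h$, Lemmas 2–4 give $\mu_k\asymp\exp(\lambda_k^+)$. By bounded convergence, they also give $\mathbf E[1_{\mathcal E}|1/\alpha(\hat X_k)-\mu_k|]=o(\mu_k)$ uniformly in $k$. Hence

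$$\tau_d=\sum_{k\le t_1/h}\mu_kE_k+o_{\mathbf P}(\Theta),\qquad \sum_{k\le t_1/h}\mu_k\asymp\Theta. \tag{19}$$

By Chebyshev's inequality, any part of this sum whose largest weight is $o(\Theta)$ equals its mean up to $o_{\mathbf P}(\Theta)$. In particular, there is a cutoff if $\max_k\mu_k=o(\Theta)$.

*Step 2: where a large weight can occur.* Suppose that $\mu_{k_d}\ge c\Theta$ along a subsequence on which $\psi_d\to\psi$ as in Lemma 1. We claim that

$$\gamma=1/3,\qquad \psi(0)=\sup\psi,\qquad \psi'(0)<0, \tag{20}$$

and that $k_dh\to0$.

We have $\lambda_{k_d}\ge\lambda^*-C$, so every limit point $t^*$ of $k_dh$ maximises $\psi$. Along a subsequence with $k_dh\to t^*$, and for fixed $j\ge1$,

$$\lambda_{k_d+j}-\lambda_{k_d}=\tfrac14\,j\,h^3d\,\big(\psi'(t^*)+o(1)\big).$$

If $\gamma>1/3$ or $\psi'(t^*)=0$, this tends to zero for every $j$. Then $\Theta/\mu_{k_d}\to\infty$, a contradiction. So $\gamma=1/3$ and $\psi'(t^*)\ne0$, which forces $t^*=0$ and $\psi'(0)<0$. This proves the claim.

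Each hypothesis of (a) excludes (20) along every subsequence. Hence $\max_k\mu_k=o(\Theta)$, and (a) follows.

*Step 3: the initial waits.* Work along a subsequence satisfying (20), and put $q=\exp(\ell^6\psi'(0)/4)$. For fixed $k$ we have $\lambda_k-\lambda_0\to k\log q$.

By Lemma 3, $\lambda(\hat X_k)=\lambda_k+o_{\mathbf P}(1)$ and $\|\hat X_k-x_0\|=O_{\mathbf P}(d^{1/3})$. Since $\lambda_0\asymp d^{1/3}$, Lemma 2(iii) applies. It gives $\alpha(x_0)/\alpha(\hat X_k)\to q^k$ in probability. This proves (6) along the subsequence, and shows that $\alpha(x_0)\mu_k\to q^k$.

Choose $t_0\in(0,t_1)$ with $\psi_d'\le-c$ on $[0,t_0]$. For $k\le t_0/h$ we then have $\lambda_k\le\lambda_0-ck$, and so $\alpha(x_0)\mu_k\le C(e^{-ck}+e^{-\lambda_0})$. Therefore

$$\alpha(x_0)\sum_{k\le t_0/h}\mu_kE_k\to S_q\quad\text{in }L^1. \tag{21}$$

*Step 4: parts (b) and (c).* Under the hypotheses of (b), every subsequential limit $\psi$ satisfies (20), with the same $q$. The indices $t_0/h<k<d$ contribute $o(e^{\lambda_0})$ to $\Theta$. So $\Theta\asymp1/\alpha(x_0)$, and (19) and (21) give $\alpha(x_0)\tau_d\Rightarrow S_q$. The law of $S_q$ is continuous, and (b) follows.

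For (c), if $\max_k\mu_k=o(\Theta)$ along some subsequence, there is a cutoff along it. Otherwise Step 2 gives a subsequence satisfying (20), along which $\Theta\asymp e^{\lambda_0}\asymp1/\alpha(x_0)$. Step 2 also gives $\max_{k>t_0/h}\mu_k=o(\Theta)$. Pass to a further subsequence on which the bounded numbers $\alpha(x_0)\sum_{t_0/h<k\le t_1/h}\mu_k$ converge to some $b$. By Step 1 and (21), $\alpha(x_0)\tau_d\Rightarrow b+S_q$. ∎

**Proof of Proposition 8.** In case (i), $b_j^T\xi_t$ is a one-dimensional Langevin diffusion with potential $g_j$, and $1/K\le g_j''\le K$. It starts within $K^2$ of its mode. Coupling it with a stationary copy gives $\mathbf Ep_j(\xi_t)^4\le C$, which implies (A2).

In case (ii), (A1) holds with $B$ formed by stacking $I$ and $M$. Also

$$\xi_t=e^{-t/2}x_0-\tfrac12\int_0^te^{-(t-s)/2}M^Tf'(M\xi_s)\,ds+\int_0^te^{-(t-s)/2}dW_s .$$

The entries of $M^Tf'$ are bounded. So are those of the mode, which solves $x=-M^Tf'(Mx)$. Each entry of $B\nabla V(\xi_t)$ is thus a bounded variable plus a centred normal variable of bounded variance. This gives (A2).

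Finally, integration by parts gives $\pi(U)=-\frac12\pi(\Delta V)$, so (7) says that $\pi(U)-U(x_0)\ge cd$. We have

$$|U(x)-U(x')|\le C\big(\sqrt d+\|\nabla V(x)\|+\|\nabla V(x')\|\big)\|x-x'\| .$$

By (F2), it follows that $|\mathbf EU(\xi_t)-\pi(U)|\le Cde^{-t/(2K)}$. For a sufficiently large fixed $t$ we obtain $\int_0^t\psi_d(s)\,ds\ge c/2$, and hence $\psi_d^*\ge c/(2t)$. ∎
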